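# Holographic Node Representations Revisited: Short Proofs of the Expressivity Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

HoloGNN (Bevilacqua et al., 2025) breaks the permutation symmetries of a graph by marking nodes, and later restores them for the task at hand. Its theory has two main results: sequential breaking expresses canonical eigenvectors, and parallel breaking gives most-expressive link representations. We give a short, self-contained proof of each. The first proof replaces an analysis of the Lanczos algorithm by one matrix identity and uses only the spectral theorem. The second examines a single marked view and covers links and higher orders at once. Neither proof adds a hypothesis, and each avoids a gap in the original argument.

## 1 INTRODUCTION

Node embeddings that are reused across tasks must support predictions about nodes, links and larger sets, and each of these has its own symmetries. Bevilacqua et al. (2025), henceforth BRLR, meet this need with two maps. An *expansion map* computes several views of the graph, each with a marked node. A *reduction map* pools the views into representations of node sets.

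BRLR establish two main guarantees for this design. Their Theorem 4.3 says that the expansion map can express eigenvectors that have no sign or basis ambiguity and agree, up to permutation, on isomorphic graphs. Their Theorem 4.5 says that the reduction map separates all non-isomorphic links.

The first guarantee has much the longer proof, and we know of no other proof of it. The argument emulates the Lanczos algorithm (their Theorem B.2), controls its restarts using automorphism orbits (Lemma B.5 and Theorem B.6), and compares two runs by induction (Theorem B.7). It then invokes a deterministic tridiagonal eigensolver. *None of these steps is needed.*

Our starting point is the last step of that proof, which recovers eigenvectors as $Q\,u(Q^\top AQ)$, with $Q$ the Lanczos basis and $u$ an eigensolver. This expression is permutation equivariant in $(A,Q)$ for every function $u$. Moreover, the node marks already form an orthonormal basis. We can therefore take the marks as $Q$, and let $u$ pick one eigenbasis per isomorphism class.

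The note makes three contributions:

(1) A direct proof of the eigenvector theorem for all real symmetric matrices, with no induction or case analysis (Theorem 3.1).

(2) One short proof of the link theorem and its higher-order extension (Theorem 3.3).

(3) A four-node example showing that the eigenvector theorem cannot be strengthened to make all intermediate views canonical (Proposition 3.2). The two proofs do not depend on it.

The ingredients are known. The closest earlier ideas are the canonicalized form of Kaba et al. (2023) and the subset labeling of Wang et al. (2025). Appendix C gives detailed credit.

**Notation.** Nodes are numbered by $[n]=\{1,\dots,n\}$, with $n\ge2$. A graph is a pair $G=(A,V_1)$, where $A$ is an $n\times n$ matrix and $V_1$ holds the initial node embeddings, computed equivariantly from $A$ and the node features $X$. A permutation $\pi$ with matrix $P$ is an isomorphism from $G$ to $G'$ if $G'=(PAP^\top,PV_1)$. For node sets, $(G,S)\cong(G',S')$ means that some isomorphism maps $S$ onto $S'$. We write $\mathbb 1_v$ and $\mathbb 1_K$ for indicator vectors, $\oplus$ for concatenation of columns, and $\{\!\{\cdot\}\!\}$ for multisets.

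## 2 PERMUTATION SYMMETRIES AND SYMMETRY BREAKINGS

We recall the setting of BRLR.

**Definition 2.1** (Structural models). A function $f$ with node-indexed inputs and output is *structural* if, for every permutation matrix $P$,
$$f(PAP^\top,PY_1,\dots,PY_k)=Pf(A,Y_1,\dots,Y_k).$$
A function $f(A,Y)$ is *node-most-expressive* if $f(A,Y)_v=f(A',Y')_{v'}$ holds exactly when some isomorphism from $(A,Y)$ to $(A',Y')$ sends $v$ to $v'$.

**Definition 2.2** (Most-expressive representations). A representation $R(G)_S$ of $r$-node sets is *most-expressive structural* if
$$R(G)_S=R(G')_{S'}\iff(G,S)\cong(G',S').$$

**Definition 2.3** (Breaking selectors). Breaking selectors $h_\lambda(G)$ return pairwise disjoint lists of nodes, each sorted by node ID. They are equivariant: an isomorphism from $G$ to $G'$ maps the members of $h_\lambda(G)$ onto those of $h_\lambda(G')$.

An expansion map goes through these lists in turn. Each listed node is *broken*, which produces one new view $V_t$, starting at $t=2$. Given a budget $T^\star$, the process stops at the end of the first list after which there are at least $T^\star$ views, counting $V_1$. The next section describes the two ways of computing a view.

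## 3 EXPRESSIVITY OF HOLOGNN

### 3.1 SEQUENTIAL BREAKING GIVES CANONICAL EIGENVECTORS

In *sequential breaking*, breaking node $v$ at step $t$ produces
$$V_t=f_t(A,V_{t-1},\dots,V_1,\mathbb 1_v), \tag{1}$$
where $f_t$ is structural. As in BRLR's proof, the expansion map *expresses* a matrix if that matrix is the output of a structural readout $\Gamma$ applied to $A$ and the views.

**Theorem 3.1** (Canonical eigenvectors; BRLR, Theorem 4.3). *There are a sequential breaking expansion map, with $T^\star=n$ and one-dimensional views, and a structural readout whose output $U(A)$ has the following properties for every real symmetric $n\times n$ matrix $A$.*

*(i) The columns of $U(A)$ form an orthonormal eigenbasis of $A$. They are determined by $A$, with no remaining choice of signs or bases.*

*(ii) If $A'$ is isomorphic to $A$, there is a permutation matrix $B$ with $A'=BAB^\top$ and $U(A')=B\,U(A)$.*

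*With $n$-dimensional views, $U(A)$ can be made the last view, so that no readout is needed.*

The proof is in Appendix B.1. BRLR argue through a stronger property, namely that one isomorphism also matches all the intermediate views. That property is not attainable.

**Proposition 3.2** (The views cannot all be canonical). *Suppose a sequential breaking expansion map expresses a full eigenbasis on every labeling of the 4-cycle with constant features. Then there are two labelings $A,A'$ for which no permutation matrix $B$ satisfies both $A'=BAB^\top$ and $V_t(A')=BV_t(A)$ for all $t$.*

### 3.2 PARALLEL BREAKING GIVES MOST-EXPRESSIVE REPRESENTATIONS

Fix an order $r\ge2$, and let the selectors list sets $K$ of $r-1$ nodes, again disjointly and equivariantly. For links, $r=2$ and these are single nodes. Let $H_\lambda(G)$ be the family of sets broken from the list $h_\lambda(G)$. It is empty if that list is never reached.

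In *parallel breaking*, a set $K\in H_\lambda(G)$ gives node $v$ the embedding
$$F_\lambda(G,K,v)=f_\lambda(A,V_1\oplus\mathbb 1_K)_v .$$
The reduction map represents an $r$-set $S$ by the list $R(G)_S$ whose entry for selector $\lambda$ is
$$\rho_\lambda\Big(\{\!\{\ \phi_\lambda\big(\{\!\{F_\lambda(G,K,v):v\in S\}\!\}\big)\ :\ K\in H_\lambda(G)\ \}\!\}\Big). \tag{2}$$
The list has one further entry, for the unbroken view, which is a function of $\{\!\{(V_1)_v:v\in S\}\!\}$.

**Theorem 3.3** (Most-expressive representations; BRLR, Theorems 4.5 and B.4). *Let $T^\star=\binom n{r-1}$. Suppose every $\rho_\lambda$ and $\phi_\lambda$ is injective and every $f_\lambda$ is node-most-expressive. Then $R$ is a most-expressive structural representation of order $r$. In particular, single-node breakings with $T^\star=n$ suffice for links.*

The proof, in Appendix B.2, looks only at a view in which all but one of the target nodes are marked. It therefore also says something about smaller budgets: a link is separated from all links not isomorphic to it as soon as one of its endpoints is broken.

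## 4 CONCLUSION

Both guarantees follow from elementary properties of node marks. Stored in sequence, the marks form a coordinate system in which a structural model can apply any fixed rule. In a single view, they tell a node-most-expressive model which target nodes are marked, and one more embedding then identifies the target set.

## A ADDITIONAL REMARKS ON THE STATEMENTS AND THE ORIGINAL PROOFS

### A.1 CONVENTIONS

We follow the conventions of BRLR's proofs. Theorem 3.1 concerns $A$ alone and ignores features. In Theorem 3.3, the aggregators act on multisets and isomorphism refers to the input $(A,V_1)$. This is the same as isomorphism of $(A,X)$ whenever $V_1$ contains $X$ among its columns.

The matrix $B$ in Theorem 3.1(ii) is *some* isomorphism. It cannot be required to be every isomorphism, since $U(A)=BU(A)$ forces $B=I$ and $A$ may have nontrivial automorphisms.

### A.2 TWO GAPS THAT THE NEW PROOFS AVOID

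**Lanczos restarts.** Run BRLR's construction on the cycle $1,2,3,4$. The vector $V_1$ is constant, so it is an eigenvector, and a restart at node 1 gives $V_2\propto(3,-1,-1,-1)$. An ordinary Lanczos step gives $V_3$. These three vectors span the $A$-invariant space $\{x:x_2=x_4\}$, so the next step is a restart at node 3. But $\mathbb 1_3$ lies in that space, so the step normalizes the zero vector.

**Matching through a third node.** BRLR's link proof passes from the pair isomorphisms $(w,a)\cong(w',a')$ and $(w,b)\cong(w',b')$ to $(a,b)\cong(a',b')$. For an arbitrary breaking node $w$, this does not follow. On the 5-cycle with nodes $0,\dots,4$, we have $(0,1)\cong(0,1)$ and $(0,2)\cong(0,3)$, yet $\{1,2\}$ is an edge and $\{1,3\}$ is not. We take $w$ to be an endpoint of the link.

## B PROOFS

### B.1 EXPANSION MAP PROOF

*Proof of Theorem 3.1.* We first define the eigenvectors. For each symmetric matrix $C$, fix an orthonormal eigenbasis $W(C)$. For definiteness, take the eigenspaces in increasing order of eigenvalue, and apply Gram–Schmidt to the columns of the orthogonal projector onto each, discarding zero vectors.

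For a symmetric matrix $M$, let $C_M$ be the lexicographically least of the matrices $P^\top MP$, over all permutation matrices $P$. Let $P_M$ be the lexicographically least $P$ that attains it, and set
$$u(M)=P_M\,W(C_M).$$
Since $M=P_MC_MP_M^\top$, this is an orthonormal eigenbasis of $M$. If $M'$ is isomorphic to $M$, then $C_{M'}=C_M$, so $B=P_{M'}P_M^\top$ satisfies $M'=BMB^\top$ and $u(M')=B\,u(M)$. Thus $u$ has properties (i) and (ii).

We now express $u$ by sequential breaking. Use one selector that lists all nodes, and let each $f_t$ return its last argument $\mathbb 1_v$. These choices are equivariant. Writing $Q=[V_2,\dots,V_{n+1}]$, define
$$\Gamma(A,Q)=Q\,u(Q^\top AQ). \tag{3}$$
This is defined for every $n\times n$ matrix $Q$, because $Q^\top AQ$ is symmetric. It is structural, because
$$\Gamma(PAP^\top,PQ)=PQ\,u(Q^\top P^\top PAP^\top PQ)=P\,\Gamma(A,Q).$$
The nodes are broken in the order $1,\dots,n$, so $Q=I$ and the readout returns $U(A)=u(A)$.

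For the last claim, pad the views with zero columns. Let $f_{n+1}$ assemble $Q$ from the first columns of $V_2,\dots,V_n$ and its own mark, and return (3). $\square$

The rows of $Q$ are distinct, as are those of $U(A)$. So both versions also distinguish isomorphic nodes, as Property (2) of BRLR's Definition 3.1 asks of an expansion map.

### B.2 REDUCTION MAP PROOF

*Proof of Theorem 3.3.* By Definition 2.1, applied to marked graphs,
$$F_\lambda(G,K,v)=F_\lambda(G',K',v')\iff\text{some isomorphism } G\to G' \text{ maps } K \text{ onto } K' \text{ and } v \text{ to } v'. \tag{4}$$

($\Rightarrow$) Suppose $R(G)_S=R(G')_{S'}$. At least $T^\star-1$ distinct sets are broken, so at most one $(r-1)$-set is left out. Since $r\ge2$, we can write $S=K\cup\{a\}$ with $K\in H_\lambda(G)$ for some $\lambda$. Injectivity in (2) gives a set $K'\in H_\lambda(G')$ and a bijection $\sigma:S\to S'$ such that
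$$F_\lambda(G,K,v)=F_\lambda(G',K',\sigma(v))\qquad\text{for all }v\in S.$$
For $v\in K$, (4) gives $\sigma(v)\in K'$. Since $|K|=|K'|$, we get $\sigma(K)=K'$, and hence $S'=K'\cup\{\sigma(a)\}$. For $v=a$, (4) gives an isomorphism that maps $K$ onto $K'$ and $a$ to $\sigma(a)$. It maps $S$ onto $S'$.

($\Leftarrow$) Let $\pi:G\to G'$ be an isomorphism with $\pi(S)=S'$. The selectors are equivariant and the stopping rule depends only on the list lengths, so $\pi$ maps $H_\lambda(G)$ onto $H_\lambda(G')$. By (4), it merely reindexes the multisets in (2). It also reindexes the multiset for the unbroken view. Hence $R(G)_S=R(G')_{S'}$. $\square$

### B.3 AUXILIARY PROOF

*Proof of Proposition 3.2.* Suppose a suitable $B$ exists for every pair of labelings. All four nodes are isomorphic, so $V_1$ has equal rows, and the breaking sequence is either empty or $1,2,3,4$.

Call a transposition of two opposite nodes a *swap*. There are two swaps, and both are automorphisms. A swap is *alive* at step $t$ if it fixes $V_1,\dots,V_t$. By our supposition, the number $c_t$ of live swaps is the same for every labeling. We have $c_1=2$. At the last step $c_t=0$, since a live swap would fix the structural readout and give the eigenbasis matrix two equal rows.

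By (1), a live swap that fixes the breaking node stays alive. Every node is fixed by one of the swaps, so $c_t$ drops by at most one per step. It therefore drops at exactly two steps. Label the cycle so that the nodes broken at these two steps are opposite. The swap of the other two nodes survives both steps, and no swap dies at any other step. So it is alive at the end, a contradiction. $\square$

## C RELATED WORK

**Canonicalization.** Lexicographic canonical forms are classical (see Babai & Luks, 1983). Moving an input to a reference frame, applying an arbitrary function and moving back is the canonicalized form of Kaba et al. (2023); see also Bloem-Reddy & Teh (2020). Both $u$ and (3) follow this pattern, and property (ii) is what Kaba et al. call relaxed equivariance. Supplying identifiers or another symmetry-breaking input to an equivariant model is also established practice (Murphy et al., 2019; Lawrence et al., 2025; Goel et al., 2026). The shape of (3) is taken from BRLR's own readout. Our contribution is to see that these devices make the rest of their proof unnecessary.

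**Canonical Eigenvectors.** Our rule for $W(C)$ is the orthogonalized axis projection of Ma et al. (2024), in its version without permutation symmetry. Any other fixed rule would serve. Their permutation-equivariant version does not apply to every matrix. Hordan et al. (2026) give an efficient, complete canonicalization for simple spectra, with a heuristic extension to repeated eigenvalues. These works seek fast algorithms, whereas Theorem 3.1 is an expressivity statement about all symmetric matrices.

**Labeling Tricks.** Node-most-expressive models come from Zhang et al. (2021), who mark the whole target set. Wang et al. (2025, Section 6) mark all but one of the target nodes, and the final step of our forward implication is their idea. HoloGNN also pools over marks outside the target set, so one must show that the matched view marks target nodes only. For this we use that a marked node can only match a marked node, a standard observation for subgraph GNNs (e.g., Zhang et al., 2023). Unpacking the injective aggregators follows BRLR. The simplification here is more modest than for Theorem 3.1: we choose one view, which also closes the gap in Appendix A.2, and treat all orders together.

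## D COMPLEXITY ANALYSIS

Neither Theorem 3.1 nor BRLR's Theorem 4.3 asserts a running time. Their proof assumes selectors that compute automorphism orbits. Ours uses one canonical labeling and one eigendecomposition. The lexicographic minimum over $n!$ permutations is only the shortest to define, and any canonical labeling algorithm can supply $P_M$ instead.

Every construction that satisfies Theorem 3.1 solves canonical labeling. Indeed, $U(A)$ is orthogonal, so its rows are distinct and a unique permutation matrix $Z$ sorts them lexicographically. If $A'=BAB^\top$ and $U(A')=BU(A)$, then $ZB^\top$ sorts the rows of $U(A')$, and
$$(ZB^\top)A'(ZB^\top)^\top=ZAZ^\top .$$
Hence $ZAZ^\top$ is a canonical form of $A$, obtained from $U(A)$ by one sort.
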